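# The Limits of Collaborative Prediction: How Much Can Joining Datasets Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2025) reduce prediction error by partitioning $K$ regression datasets and refitting least squares on each part, and they ask for better clustering strategies. We determine the most that any such strategy can achieve. In the Gaussian random-effects model we give an explicit formula for the risk of the best data-dependent partition. The lower and upper bounds match for large $K$, uniformly over the dimension $p$ and the covariance of the regression vectors. When the heterogeneity in each direction is bounded, improving on "join all" and "join none" requires exponentially many datasets in $p$. When it has low rank, the optimal number of datasets per group passes through every positive integer as the heterogeneity decreases. We also show, for arbitrary covariates and sample sizes, that any multi-task estimator can be rounded to a partition at a leading factor of two, and we find the exact trade-off between the constants.

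## 1 INTRODUCTION

Data for a prediction task often arrive in many small pieces, one for each store, hospital or product. The simplest way to share information is to join some of the pieces and train one model on each union. This requires no change to the training procedure.

Kim et al. (2025) call this *collaborative prediction*. For linear regression, they characterize when joining two datasets lowers the out-of-sample error and propose a test for it. For $K$ datasets they apply the test greedily, and they leave other clustering strategies with guarantees as future work. This raises two questions. How small can the error be made by any rule that chooses the partition after seeing the data? How much is lost against multi-task estimators, which need not use a partition?

The usual multi-task lower bounds apply to all estimators, so they cannot measure the cost of using a partition. Table 1 summarizes our answer, and Appendix A discusses related work.

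**Table 1: Leading-Order Risk per Dataset.** Here $\tau_j$ is the variance of the regression vectors in direction $j$, divided by the sampling variance of one fit.

| Method | Normalized risk |
|---|---|
| Join nothing | $p$ |
| Best partition fixed in advance | $\min\{p,\sum_j\tau_j\}$ |
| **Best data-dependent partition** | $J(\log K)$, defined in (1) |
| **The same, with unlimited datasets** | $\sum_j\min\{\tau_j,1\}$ |
| Best estimator of any kind | $\sum_j\tau_j/(1+\tau_j)$ |

We make three contributions.

- First, we prove a lower bound for every joining rule, regardless of its running time, and construct partitions that attain it (Theorem 1).
- Second, we determine how many datasets a clustering strategy needs in order to help, and how many it should join at a time (Corollaries 1 and 2).
- Third, we find the best constants in a general comparison between joining and multi-task learning (Theorem 2).

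## 2 The Limits of Joining

A one-dimensional example shows the main tension. Suppose dataset $k$ gives an estimate $Y_k=\theta_k+Z_k$, where $\theta_k\sim N(0,\tau)$ and $Z_k\sim N(0,1)$. Joining replaces each $Y_k$ by the mean of its cell in a partition. If the cell means retain a fraction $b$ of the variance of the $Y_k$, then the risk is exactly $b+\tau(1-b)$, however the partition was chosen (Lemma 2).

For $\tau>1$, members of a cell should therefore agree. For $\tau<1$, they should disagree, so that their noise cancels. In $p$ dimensions one partition has to meet $p$ such demands at once, and the supply of datasets limits how well it can do so.

### 2.1 Formulation

We use the regression model of Kim et al. (2025).

**Assumption 1.** The datasets $D_1,\dots,D_K$ are independent. Dataset $D_k$ contains $n_k$ i.i.d. pairs with $y=x^\top\beta_k+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $x\in\mathbb R^p$. The matrix $W_k=\mathbb E[xx^\top]$ is finite, and each design matrix has full column rank almost surely.

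The total out-of-sample error of an estimator $\tilde\beta=(\tilde\beta_1,\dots,\tilde\beta_K)$ is $K\sigma^2+\mathcal E(\tilde\beta)$, where
$$\mathcal E(\tilde\beta)=\sum_k\mathbb E\|\tilde\beta_k-\beta_k\|_{W_k}^2 .$$
For a partition $S$ of $\{1,\dots,K\}$, let $\hat\beta_S$ assign to each dataset the ordinary least squares (OLS) fit on the union of its cell.

A *joining rule* is any possibly randomized map from the data to a partition $\hat S$. Algorithms 1–3 of Kim et al. are examples. Their objective, minus $K\sigma^2$, is $\mathrm{OPT}=\min_S\mathcal E(\hat\beta_S)$. Its minimizer depends on the unknown $\beta_k$.

### 2.2 The Best Joining Rule for Regression

#### 2.2.1 Exact Risk

**Assumption 2.** In addition, $n_k=n$ and $x\sim N(0,\Sigma)$ for all $k$, with $\Sigma\succ0$. The vectors $\beta_k$ are i.i.d. $N(\beta_0,\Omega)$, independent of the covariates and the noise.

Let $\tau_1,\dots,\tau_p\ge0$ be the eigenvalues of $n\Sigma^{1/2}\Omega\Sigma^{1/2}/\sigma^2$. The *normalized risk* is $n\mathcal E/(K\sigma^2)$, averaged over the $\beta_k$. Let $\rho^*$ be its infimum over all joining rules, which may know $\Sigma,\Omega,\beta_0$ and $\sigma$. Put
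$$F=\sum_j\min\{\tau_j,1\},\qquad B=\sum_j\frac{\tau_j}{1+\tau_j},$$
and let $\mathrm{kl}(u,b)=u\log\frac ub+(1-u)\log\frac{1-u}{1-b}$. For an integer $s\ge1$ and $R\ge0$, define
$$
\begin{aligned}
J_s(R)&=\min_{b\in[0,1]^p}\Big\{\sum_j\big[b_j+\tau_j(1-b_j)\big]\ :\ \sum_j\mathrm{kl}\big(\tfrac1s,b_j\big)\le2\big(1-\tfrac1s\big)R\Big\},\\
J(R)&=\inf_{s\ge1}J_s(R).
\end{aligned}\tag{1}
$$
Note that $J_1(R)=p$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, such that the following holds under Assumption 2. If $K\ge C$ and $n\ge C(p+\log K)$, then*
$$J\big((1+\varepsilon)\log K\big)-\varepsilon p\ \le\ \rho^*\ \le\ J\big((1-\varepsilon)\log K\big)+\varepsilon p .$$
*The upper bound is attained by a rule whose cells all have size $1$ or $s$, for a single $s\le\lceil4/\varepsilon\rceil$. The best normalized risk over all estimators is within $\varepsilon p$ of $B$.*

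The proof is in Appendices B.1–B.4. The theorem places no restriction on $p$ or on the $\tau_j$. In particular, as $K\to\infty$ and $n/(p+\log K)\to\infty$,
$$\rho^*=J(\log K)+o\Big(p+\sum_j\tau_j\Big).\tag{2}$$

In (1), $s$ is the cell size and $b_j$ is the fraction of variance retained in direction $j$. A cell chosen blindly has $b_j=1/s$. Each dataset has about $K^{s-1}$ possible cells, and the constraint says how far this choice can move $b$. The lower bound shows that mixing cell sizes, or using very large cells, gains nothing further.

#### 2.2.2 How Many Datasets Are Needed

**Corollary 1.** *Let $M=\min\{p,\sum_j\tau_j\}$. Then*
$$M-\sqrt{R\textstyle\sum_j(\tau_j-1)^2}\le J(R)\le M,\qquad F\le J(R)\le F+e^{-2R/p}\sum_j(\tau_j-1)_+ .$$
*Hence, if the $\tau_j$ are bounded in the limit (2), then $\rho^*=M+o(p)$ when $\log K=o(p)$, and $\rho^*=F+o(p)$ when $p=o(\log K)$.*

With bounded $\tau_j$ and subexponentially many datasets, no clustering strategy improves at leading order on the better of the two trivial partitions. With unlimited datasets, joining reaches $F$, which lies between $B$ and $2B$. If all $\tau_j=1$, then $J\equiv p$. In that case no joining rule gains anything, although shrinkage halves the risk.

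#### 2.2.3 How Many Datasets to Join

Joining can help with far fewer datasets if the heterogeneity has low rank. Define
$$v_r(u)=\min\{v\in[0,1]:\mathrm{kl}(u,1-v)\le2(1-u)r\}.$$

**Corollary 2.** *Let $d$ of the $\tau_j$ equal $\tau$ and let the others vanish. Suppose that $K\to\infty$ and*
$$\frac{\log K}{d}\to r\in(0,\infty),\qquad\frac{\tau d}{p}\to h\in(0,\infty),\qquad\frac dp\to0,\qquad\frac np\to\infty .$$
*Then the best estimator has normalized risk $o(p)$, whereas*
$$\frac{\rho^*}{p}\to\inf_{s\ge1}\Big\{\frac1s+h\,v_r\Big(\frac1s\Big)\Big\}.\tag{3}$$
*For every $r$ and every $s\ge1$, there is an open interval of $h$ on which $s$ is the unique minimizer. On that interval, if $s\ge2$, forbidding cells of size $s$ strictly increases the limiting risk.*

Taking $d$ of order $\log p$ makes $K$ polynomial in $p$. The corollary gives problems in which the datasets should be joined in pairs, others in which they should be joined in triples, and so on. This happens although the population has no clusters.

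### 2.3 Comparison with Multi-task Learning

The factor of two between $F$ and $B$ has a counterpart that needs only Assumption 1. Write $\|v\|_W^2=\sum_k\|v_k\|_{W_k}^2$. Like the criterion of Kim et al., the following procedure uses the matrices $W_k$.

**Algorithm 1: Rounding an Estimator to a Partition**

Input: datasets $\{D_k\}$, matrices $\{W_k\}$, an estimate $\tilde\beta$, a parameter $t>0$.

1. Set $g_S=\hat\beta_S-\tilde\beta$ for each partition $S$.
2. Find a distribution $\nu$ on partitions that minimizes $\mathbb E_\nu\|g_S\|_W^2+\frac1{1+t}\|\mathbb E_\nu g_S\|_W^2$.
3. Return $\hat S\sim\nu$.

**Theorem 2.** *Under Assumption 1:*

*(a) For every estimator $\tilde\beta$ and all $\beta_1,\dots,\beta_K$, Algorithm 1 satisfies*
$$\mathcal E(\hat\beta_{\hat S})\le(2+t)\,\mathcal E(\tilde\beta)+(1+1/t)\,\mathrm{OPT}.$$

*(b) Let $C_1,C_2\ge0$. Suppose that for all sample sizes, covariate laws and estimators, some joining rule has $\mathcal E(\hat\beta_{\hat S})\le C_1\mathcal E(\tilde\beta)+C_2\mathrm{OPT}$ for all $\beta$. Then $C_1>2$ and $(C_1-2)(C_2-1)\ge1$.*

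*(c) If this is required only for equal sample sizes and standard Gaussian covariates in one fixed dimension, then still $C_1\ge2$.*

Parts (a) and (b) describe all achievable pairs of constants. In the setting of (c), the normalized $\mathrm{OPT}$ tends to zero as $K$ grows, provided the heterogeneity is bounded (Lemma 7). Joining then comes within a factor $2+t$ of any multi-task method, up to a vanishing term, and no factor below two is possible.

## 3 NUMERICAL ILLUSTRATION

We evaluate (3) for $K=2^d$ and $h=4$. The numbers below are values of the limit formula, not simulations. For $s\ge2$, $v_r(1/s)$ is the smaller root in $(0,1)$ of
$$v^{s-1}(1-v)=(s-1)^{s-1}s^{-s}\,4^{-(s-1)}.$$

**Table 2: Best Risk by Cell Size, Relative to Separate Fits**

| Cell size | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Relative risk | 1 | 0.768 | **0.739** | 0.744 | 0.755 | 1 |

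Joining everything multiplies the risk by $4$, and joining blindly chosen pairs multiplies it by $2.5$. Optimally chosen large clusters only break even. Optimally chosen triples reduce the risk by about $26\%$, and no joining rule does better. Shrinkage removes all but a vanishing fraction of it.

## 4 CONCLUSION

We found the best risk attainable by joining datasets under Gaussian random effects, and the best constants for rounding a general estimator to a partition. The formula requires a common covariate law, equal sample sizes and $n\gg p+\log K$. We have not optimized the constant $C$, and we make no claim about running time. The regime $n\asymp p$ and the classification model of Kim et al. remain open.

# Supplementary Material

## A Related Work

**Pooling datasets.** The two-sample question goes back at least to Mosteller (1948). Our formulation is that of Kim et al. (2025). The closest exact result is by Donahue and Kleinberg (2021), who find optimal partitions in a random-effects model. Their partitions depend on sample sizes and population parameters, but not on the observed responses. To our knowledge, the optimal risk of data-dependent partitions had not been determined.

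**Multi-task learning.** Gao et al. (2020) and Duan and Wang (2023) give rates for clustered tasks, and Blanchard et al. (2024) study convex combinations of separate estimates. Hanneke and Xu (2026) and Chakraborty and Maity (2026) prove limits on adaptation for unrestricted estimators. The latter use a small target and two large sources, as does our example for Theorem 2(b). The obstruction in Theorem 1 is different: it persists when the population is known, and shrinkage avoids it. The value $B$ is classical (Efron and Morris, 1972). So is the comparison of $B$ with the risk $F$ of keeping or discarding each coordinate (Donoho et al., 1990).

**Packing and matching.** The function $\mathrm{kl}(1/s,b)/(2-2/s)$ is the multiple-packing rate of Blinovsky (1999) and Zhang and Vatedka (2022, Eq. (3)). They construct point sets with no tight $s$-tuple. We need the opposite, a near-partition of a given random sample into prescribed tuples, as well as a converse over all cell sizes. For $s=2$, (1) is an information-constrained transport problem in the sense of Bai et al. (2023). Its limit as $s\to\infty$ is Gaussian reverse water-filling. Wang and Hu (2026) study information thresholds for recovering planted tuples. Our construction uses the hypergraph coloring theorem of Pippenger and Spencer (1989) and Kahn (1996).

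**Rounding.** The objective in Algorithm 1 and its first-order analysis are adapted from Q-aggregation (Dai et al., 2012). It is well known that posterior sampling doubles squared error (see Blau and Michaeli, 2018), which suggests the constant two.

## B Proofs and Details

We reduce regression to a model of Gaussian means, prove both bounds there, and then prove the corollaries and Theorem 2.

### B.1 Properties of the Program

Let $\mathcal F_R$ be the set of $(u,b)\in[0,1]\times[0,1]^p$ with $\sum_j\mathrm{kl}(u,b_j)\le2(1-u)R$. It is convex, because $\mathrm{kl}$ is jointly convex, and it contains every point $(u,u\mathbf 1)$. The objective in (1) equals $F+c(b)$, where
$$c(b)=\sum_j\big[(1-\tau_j)_+b_j+(\tau_j-1)_+(1-b_j)\big].$$
The function $c$ is affine and nonnegative, and $c(\mathbf 1)=p-F$.

**Lemma 1.** *If $m\ge2$, $(u,b)\in\mathcal F_R$ and $u\le1/m$, then $J_m(R)\le F+c(b)+p/m$.*

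*Proof.* Mix $(u,b)$ with $(1,\mathbf 1)$, giving the latter the weight $(1/m-u)/(1-u)\le1/m$. The result lies in $\mathcal F_R$, has first coordinate $1/m$, and has cost at most $c(b)+p/m$. ∎

### B.2 Reduction to Gaussian Means

Let $T=\operatorname{diag}(\tau_j)$. In the *means model* we observe $Y_k=\theta_k+Z_k$, with independent $\theta_k\sim N(0,T)$ and $Z_k\sim\gamma:=N(0,I_p)$. A partition $S$ gives the estimate $\Pi_SY$, where the orthogonal projection $\Pi_S$ averages within cells. The risk of a rule is $K^{-1}\mathbb E\|\Pi_{\hat S}Y-\theta\|^2$. Let $\rho_0$ be its infimum.

The vectors $\xi_k=(I+T)^{-1/2}Y_k$ are i.i.d. with law $\gamma$. For a cell $e$, write $\xi_e=(\xi_k)_{k\in e}$, let $\bar\xi$ be the mean of these vectors, and put
$$\phi(\xi_e)=\sum_{k\in e}\sum_j\big[(1-\tau_j)_+\bar\xi_j^{\,2}+(\tau_j-1)_+(\xi_{kj}-\bar\xi_j)^2\big]\ge0 .$$

**Lemma 2.** *Let $b_j=K^{-1}\mathbb E\|\Pi_{\hat S}\xi_{\cdot j}\|^2$. The risk of $\hat S$ in the means model is*
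$$\sum_j\big[b_j+\tau_j(1-b_j)\big]=F+\frac1K\,\mathbb E\sum_{e\in\hat S}\phi(\xi_e).$$

*Proof.* Fix $j$ and write $\tau=\tau_j$. Given $Y$ and $\hat S$, the variable $\theta_{kj}$ has mean $\tau Y_{kj}/(1+\tau)$ and variance $\tau/(1+\tau)$. The conditional expected loss in this coordinate is therefore
$$\frac{\|\Pi_{\hat S}\xi_{\cdot j}\|^2+\tau^2\|(I-\Pi_{\hat S})\xi_{\cdot j}\|^2+K\tau}{1+\tau}.$$
The two squared norms have expectations $Kb_j$ and $K(1-b_j)$. This gives the first expression. Both expressions equal $F+c(b)$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $C$ such that $n\ge C(p+\log K)$ implies $|\rho^*-\rho_0|\le\varepsilon p$. This remains true if both infima are restricted to a family of partitions that contains the partition into singletons. Under the same condition, the best normalized risk over all estimators is within $\varepsilon p$ of $B$.*

*Proof.* Set $\theta_k=\sqrt n\,\Sigma^{1/2}(\beta_k-\beta_0)/\sigma$, and rotate so that its covariance is $T$. Let $G_k$ be the Gram matrix of the whitened design, divided by $n$. The separate OLS fits become
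$$\tilde Y_k=\theta_k+G_k^{-1/2}Z_k,$$
with $(\theta,Z)$ as above and independent of the designs. The fit on a cell $e$ is $(\sum_{k\in e}G_k)^{-1}\sum_{k\in e}G_k\tilde Y_k$. Let $f_S$ be the resulting vector of $K$ fits. We couple the two models by $Y=\theta+Z$.

Condition on the designs, and write $\|v\|_*^2=K^{-1}\mathbb E\|v\|^2$ under this conditioning. Let $\tilde\mu$ be the posterior mean of $\theta$ in the regression model, and let $\mu_k=T(I+T)^{-1}Y_k$. Put $\tilde B=\|\theta-\tilde\mu\|_*^2$. In each model the optimal rule chooses the fit nearest to the posterior mean. The optimal risks are thus $\tilde B+\tilde\ell^2$ and $\rho_0=B+\ell^2$, where
$$\tilde\ell^2=K^{-1}\mathbb E\min_S\|f_S-\tilde\mu\|^2,\qquad\ell^2=K^{-1}\mathbb E\min_S\|\Pi_SY-\mu\|^2 .$$

Call the designs *good* if $\|G_k-I\|\le\eta$ for all $k$, where $\eta\le1/2$. Assume for now that they are good. All implied constants below are absolute.

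We have $\|\tilde Y-Y\|_*\le\eta\sqrt p$. The posterior covariance of $\theta_k$ is $T^{1/2}(I+T^{1/2}G_kT^{1/2})^{-1}T^{1/2}$, so $B/(1+\eta)\le\tilde B\le B/(1-\eta)$. The estimator $\mu'_k=T(I+T)^{-1}\tilde Y_k$ satisfies $\|\mu'-\mu\|_*\le\eta\sqrt p$. By orthogonality and $B\le p$,
$$\|\mu'-\tilde\mu\|_*^2=\|\mu'-\theta\|_*^2-\tilde B\le(\sqrt B+\eta\sqrt p)^2-\tilde B=O(\eta p).$$
Hence $\|\mu-\tilde\mu\|_*=O(\sqrt{\eta p})$.

The normal equations give $\Pi_S\tilde Y-f_S=\Pi_S\big((I-G_k)(\tilde Y_k-f_{S,k})\big)_k$. Thus $\|\Pi_S\tilde Y-f_S\|\le\eta\|\tilde Y-f_S\|$. For every $S$ it follows that
$$\Big|\|f_S-\tilde\mu\|-\|\Pi_SY-\mu\|\Big|\le\eta\|f_S-\tilde\mu\|+\eta\|\tilde Y-\tilde\mu\|+\|\tilde Y-Y\|+\|\mu-\tilde\mu\| .$$
The last three terms do not depend on $S$. The partition into singletons gives $\tilde\ell\le\|\tilde Y-\tilde\mu\|_*\le\|\tilde Y-\theta\|_*\le\sqrt{2p}$. Minimizing over $S$ and taking $L^2$ norms yields $|\tilde\ell-\ell|=O(\sqrt{\eta p})$. On good designs, the two optimal risks therefore differ by $O(\sqrt\eta\,p)$.

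The singular values of an $n\times p$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt p+a)$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001). For large $C$, the designs are thus good with probability at least $1-\eta$.

For any designs, $\tilde B+\tilde\ell^2\le K^{-1}\sum_k\operatorname{tr}G_k^{-1}$. This bound has mean $pn/(n-p-1)\le(1+\eta)p$, and it is at least $p/(1+\eta)$ on good designs. The other designs therefore contribute at most $3\eta p$. Since $B\le\rho_0\le p$, a sufficiently small $\eta$ proves all the claims. ∎

### B.3 The Lower Bound

Let $\psi(a,x)=x-a+a\log(a/x)$, which is nonnegative and jointly convex. Suppose a law $Q$ has second moments $\lambda_l$ along an orthonormal basis. Since Gaussians maximize entropy,
$$\mathrm{KL}\big(Q\,\|\,N(0,I)\big)\ge\tfrac12\sum_l\psi(1,\lambda_l).\tag{4}$$
Equality holds when $Q$ is a centered Gaussian and the basis consists of eigenvectors of its covariance. We also use the identity
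$$\psi(u,x)+\psi(1-u,y)=\mathrm{kl}\Big(u,\frac x{x+y}\Big)+\psi(1,x+y).\tag{5}$$

**Lemma 4.** *If $K\ge C(\varepsilon)$, then $\rho_0\ge J((1+\varepsilon)\log K)-\varepsilon p/2$.*

*Proof.* Put $m=\lceil25/\varepsilon^2\rceil$, $\delta=1/m$, $R=(1+\varepsilon)\log K$ and $\Delta=J(R)-F$. Then $0\le\Delta\le p-F$.

Fix a rule. Let $U$ be an independent uniform index, let $N$ be the size of its cell, and let $\bar\xi$ be the mean of that cell. Divide the possible sizes into the $m$ classes $\{1\},\dots,\{m-1\},\{m,\dots,K\}$. For a class $A$ with $\pi_A=\mathbb P(N\in A)>0$, define
$$u=\mathbb E[1/N\mid N\in A],\quad x_j=\mathbb E[\bar\xi_j^{\,2}\mid N\in A],\quad y_j=\mathbb E[(\xi_{Uj}-\bar\xi_j)^2\mid N\in A],$$
and let $c_A=\sum_j[(1-\tau_j)_+x_j+(\tau_j-1)_+y_j]$. By Lemma 2, the risk is $F+\sum_A\pi_Ac_A$.

Call $A$ *heavy* if $\pi_A\ge\delta^2$. The other classes have total probability at most $\delta$. In Steps 1 and 2 we fix a heavy class $A\ne\{1\}$, so that $u\le1/2$.

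*Step 1: counting cells.* Let $\pi_s=\mathbb P(N=s)$. Given $N=s$, list the vectors in the cell of $U$ in random order, and let $Q_s$ be the law of this list. An index belongs to $\binom{K-1}{s-1}$ possible cells of size $s$. A union bound gives $\pi_sQ_s\le K^{s-1}\gamma^{\otimes s}$ as measures. Hence
$$\mathrm{KL}(Q_s\,\|\,\gamma^{\otimes s})\le(s-1)\log K+\log(1/\pi_s).$$

Let $x_{sj},y_{sj}$ be the moments above, conditioned on $N=s$. Note that $U$ is uniform within its cell. In coordinate $j$, the component of the list along $\mathbf 1/\sqrt s$ therefore has second moment $sx_{sj}$. The $s-1$ orthogonal components have total second moment $sy_{sj}$. By (4) and convexity,
$$\sum_j\big[\psi(\tfrac1s,x_{sj})+\psi(1-\tfrac1s,y_{sj})\big]\le2(1-\tfrac1s)\log K+\tfrac2s\log\tfrac1{\pi_s}.$$

Average over $s\in A$ with weights $\pi_s/\pi_A$. If $A$ is a single size, the last term is at most $\log(1/\pi_A)$. For the last class, its average is at most $2\delta\log(K/\pi_A)$ by Jensen's inequality. Put $z_j=x_j+y_j$. Joint convexity and (5) give
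$$\sum_j\mathrm{kl}(u,x_j/z_j)\le2(1-u)\log K+2\delta\log K+O_\delta(1).\tag{6}$$

*Step 2: correcting the marginals.* A rule could assign unusually short vectors to a class, so $z_j$ need not equal one. However, the law of $\xi_U$ given $N\in A$ is at most $\gamma/\pi_A$, and its second moments are $z_j$. Thus (4) gives $\sum_j\psi(1,z_j)\le2\log(1/\pi_A)$. The ratio $\log(1/z)/\psi(1,z)$ is bounded on $(0,1-\delta]$, so
$$\sum_{j:\,z_j<1-\delta}\log(1/z_j)=O_\delta(1).$$

Let $\omega=\delta^2$ if $p\le m$, and $\omega=1$ otherwise. Put $\lambda_j=\omega\min\{1,z_j/(1-\delta)\}$. Then $\sum_j\log(1/\lambda_j)=O_\delta(1)$. Define $b$ by
$$b_j=\lambda_jx_j/z_j\ \text{ if }\tau_j\le1,\qquad1-b_j=\lambda_jy_j/z_j\ \text{ if }\tau_j>1.$$
By construction, $(1-\delta)c(b)\le\omega c_A$ and $\mathrm{kl}(u,b_j)\le\mathrm{kl}(u,x_j/z_j)+\log(1/\lambda_j)$.

Since $2(1-u)\ge1$ and $2\delta<\varepsilon$, (6) shows that $(u,b)\in\mathcal F_R$ once $K\ge C(\varepsilon)$. Either $u$ is the reciprocal of an integer or $u\le1/m$. By (1) or Lemma 1, $\Delta\le c(b)+\delta p$. Therefore
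$$\omega\,c_A\ge\Delta-2\delta p.\tag{7}$$

*Step 3: summing over classes.* Suppose that $p\le m$ and some $A\ne\{1\}$ is heavy. Then $\pi_Ac_A\ge\omega c_A$, and (7) proves the lemma.

Otherwise $1-\pi_1\le\delta p$, because either $p>m$ or $1-\pi_1\le\delta$. The variable $V=\sum_j(1-\tau_j)_+\xi_{Uj}^2$ has mean $p-F\ge\Delta$ and variance at most $2p$. Bounding its covariance with $\mathbf 1\{N=1\}$ by Cauchy–Schwarz gives
$$\pi_1c_{\{1\}}=\mathbb E[V\mathbf 1\{N=1\}]\ge\pi_1\Delta-\sqrt{2p(1-\pi_1)}\ge\pi_1\Delta-\sqrt{2\delta}\,p .$$
We apply (7) to the other heavy classes and use $c_A\ge0$ for the rest. This yields
$$\sum_A\pi_Ac_A\ge\Delta-(3\delta+\sqrt{2\delta})p\ge\Delta-\varepsilon p/2.\qquad∎$$

### B.4 The Upper Bound

We use the following result (Kahn, 1996; see Kang et al., 2021, Theorem 2.4).

**Theorem 3.** *For every $s$ and $\alpha>0$ there is $\zeta>0$ with the following property. Suppose an $s$-uniform hypergraph has maximum degree at most $\Gamma$, and any two vertices lie in at most $\zeta\Gamma$ common edges. Then its edges can be partitioned into at most $(1+\alpha)\Gamma$ matchings.*

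The next lemma arranges an i.i.d. sample into cells that have nearly a prescribed joint law. Let $Q$ be a law on $(\mathbb R^p)^s$ with marginals $\gamma$ and a symmetric density $L$ with respect to $\gamma^{\otimes s}$. Let $L_i$ be the density of $i$ of its components. Put $\Lambda=\binom{K-1}{s-1}$, so that $\Lambda\ge(K/s)^{s-1}$.

**Lemma 5.** *For every $s\ge2$ and $\eta\in(0,1)$ there is $\kappa=\kappa(s,\eta)>0$ with the following property. Suppose that $K\ge s$ and*
$$Q(L_i>\kappa K^{i-1})\le\kappa\qquad\text{for }2\le i\le s.$$
*Then there is a random family $\mathcal M$ of disjoint $s$-subsets of $\{1,\dots,K\}$ that leaves at most $\eta K$ indices uncovered in expectation and satisfies $\mathbb P(e\in\mathcal M\mid\xi)\le L(\xi_e)/\Lambda$ for every $e$.*

*Proof.* Put $\alpha=\eta/4$. Let $q$ be a large integer depending only on $s$ and $\eta$, and set $\kappa=q^{-2}(2s)^{-s}$. For an $s$-set $e$, define
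$$w_e=L(\xi_e)\,\mathbf 1\big\{L_{|f|}(\xi_f)\le\kappa K^{|f|-1}\text{ for all }f\subseteq e\text{ with }|f|\ge2\big\}.$$
Then $1-2^s\kappa\le\mathbb Ew_e\le1$. If $|e\cap e'|=i$, conditioning on $\xi_{e\cap e'}$ gives
$$\mathbb E[w_ew_{e'}]\le1\quad(i=1),\qquad\mathbb E[w_ew_{e'}]\le\mathbb E\big[L_i^2\mathbf 1\{L_i\le\kappa K^{i-1}\}\big]\le\kappa K^{i-1}\quad(i\ge2).$$

Given $\xi$, form a hypergraph by including each $e$ independently with probability $qw_e/\Lambda\le1$. The degree $d_k$ of vertex $k$ satisfies $q-1\le\mathbb Ed_k\le q$. The expected number of ordered pairs of distinct edges through $k$ that share at least two vertices is at most
$$\sum_{i=2}^{s-1}\Lambda\binom{s-1}{i-1}K^{s-i}\,\frac{q^2\kappa K^{i-1}}{\Lambda^2}\le q^2\kappa(2s)^{s-1}\le1 .$$
Hence $\mathbb E[d_k(d_k-1)]\le q^2+1$ and $\mathbb E(d_k-q)^2\le4q$. It follows that
$$\mathbb E\big[d_k\mathbf 1\{d_k>(1+\alpha)q\}\big]\le\frac{1+\alpha}{\alpha^2q}\,\mathbb E(d_k-q)^2\le\frac8{\alpha^2}.$$

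Delete every edge at a vertex of degree above $(1+\alpha)q$, and every edge that shares two vertices with another edge. In expectation this deletes at most $9K/\alpha^2$ edges, out of at least $K(q-1)/s$.

For large $q$, Theorem 3 splits the remaining edges into $\chi=\lfloor(1+\alpha)^2q\rfloor$ matchings, some of which may be empty. Let $\mathcal M$ be a uniformly chosen one. Since $\chi\ge q$, the bound on $\mathbb P(e\in\mathcal M\mid\xi)$ holds. The expected fraction of covered indices is at least
$$\frac{q-1-9s/\alpha^2}{(1+\alpha)^2q},$$
which exceeds $1-\eta$ for large $q$. ∎

**Lemma 6.** *If $K\ge C(\varepsilon)$, some rule in the means model has risk at most $J((1-\varepsilon)\log K)+\varepsilon p/2$. Its cells have size $1$ or $s$, for a single $s\le\lceil4/\varepsilon\rceil$.*

*Proof.* Put $R=(1-\varepsilon)\log K$. By Lemma 1 there are $s\le\lceil4/\varepsilon\rceil$ and $(1/s,b)\in\mathcal F_R$ with $F+c(b)\le J(R)+\varepsilon p/4$. If $s=1$, join nothing. Otherwise $0<b_j<1$ for all $j$.

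Let $Q$ be centered Gaussian and independent across the coordinates $j$. In coordinate $j$, give it variance $sb_j$ along $\mathbf 1/\sqrt s$ and variance $s(1-b_j)/(s-1)$ in every orthogonal direction. Then $Q$ is symmetric with marginals $\gamma$, and $\mathbb E_Q\phi=s\,c(b)$.

Let $H_i=\mathbb E_Q\log L_i$. By (5) and the equality case of (4),
$$H_s=\frac s2\sum_j\mathrm{kl}(1/s,b_j)\le(s-1)R.$$
The increment $H_i-H_{i-1}$ is the mutual information between one component and $i-1$ others. By symmetry it is nondecreasing in $i$, as in Han (1978). Since $H_1=0$, we get $H_i\le(i-1)R$ for all $i\le s$.

The covariance of $i$ components has eigenvalues $\lambda_l\in(0,s]$. On this interval $\psi(1,\lambda)\ge(\lambda-1)^2/(2s)$. Therefore
$$\operatorname{Var}_Q(\log L_i)=\tfrac12\sum_l(\lambda_l-1)^2\le2sH_i\le2s^2\log K .$$
This bound does not depend on $p$. Take $\kappa$ from Lemma 5 with $\eta=\varepsilon^2/48$. For $K\ge C(\varepsilon)$, Chebyshev's inequality gives
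$$Q(L_i>\kappa K^{i-1})\le\frac{2s^2\log K}{(\varepsilon\log K-\log(1/\kappa))^2}\le\kappa .$$

Use the members of $\mathcal M$ as cells, and leave the uncovered indices alone. Since $\phi\ge0$,
$$\mathbb E\sum_{e\in\mathcal M}\phi(\xi_e)\le\binom Ks\frac{\mathbb E_Q\phi}{\Lambda}=Kc(b).$$
A singleton has $\phi(\xi_k)\le\|\xi_k\|^2$. By Cauchy–Schwarz, the singletons contribute at most $Kp\sqrt{3\eta}=K\varepsilon p/4$ in expectation. Lemma 2 completes the proof. ∎

**Proof of Theorem 1 and (2).** Combine Lemmas 4 and 6 with Lemma 3 at accuracy $\varepsilon/2$. For (2), mix a feasible $b$ with $\mathbf 1/s$. By convexity of $\mathrm{kl}$, for $0\le\lambda\le1$,
$$J(R)\le J((1-\lambda)R)\le J(R)+\lambda\sum_j|\tau_j-1|.$$
Now let $\varepsilon\to0$. ∎

### B.5 Proofs of the Corollaries

**Proof of Corollary 1.** At $b=u\mathbf 1$ the objective is $up+(1-u)\sum_j\tau_j$. Its infimum over $u=1/s$ is $M$, so $J(R)\le M$. Every $(u,b)\in\mathcal F_R$ has $\|b-u\mathbf 1\|^2\le R$ by Pinsker's inequality. Cauchy–Schwarz then gives the first lower bound.

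The bound $J\ge F$ holds because $c\ge0$. For the last bound take $u=0$, with $b_j=0$ when $\tau_j\le1$ and $1-b_j=e^{-2R/p}$ otherwise. This point lies in $\mathcal F_R$, and we apply Lemma 1 with $m\to\infty$. ∎

**Proof of Corollary 2.** The claim about the best estimator follows from $B\le d$.

Let $(1/s,b)\in\mathcal F_R$. By convexity, the average of $1-b_j$ over the $d$ heterogeneous coordinates is at least $v_{R/d}(1/s)$. By Pinsker's inequality, the sum of the other $b_j$ is at least $(p-d)/s-\sqrt{pR}$. Conversely, it is feasible to set $1-b_j=v_{R/d}(1/s)$ on the former coordinates and $b_j=1/s$ on the latter. Hence, uniformly in $s$,
$$\big|J_s(R)-p/s-\tau d\,v_{R/d}(1/s)\big|\le d+\sqrt{pR}.$$
Mixing with $v=1-u$ shows that $v_r(u)\le v_{(1-\lambda)r}(u)\le v_r(u)+\lambda$. Theorem 1 now gives (3).

The function $v_r$ is convex on $[0,1]$, because its constraint set is convex. For $0<u<1$ we have $0<v_r(u)<1-u$. By the equality condition in the log-sum inequality, $\mathrm{kl}$ is affine on a nontrivial segment in $(0,1)^2$ only if that segment lies on the diagonal. The midpoint of two distinct points $(u,v_r(u))$ with $0<u<1$ is thus strictly feasible, so $v_r$ is strictly convex. Since $v_r\ge0$ and $v_r(1)=0$, it is also strictly decreasing.

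The slopes of its chords between consecutive points $1/s$ are therefore negative and strictly ordered. Each $s$ is then the unique minimizer in (3) for an open interval of $h$. On that interval the next best value occurs at a neighboring integer and is strictly larger.

Finally, suppose that a size $s\ge2$ is forbidden. Lemma 3 still applies. In Lemma 4 take $m>s$. The class $\{s\}$ then has probability zero, so the proof holds with $J_s$ removed from the infimum that defines $J$. This proves the last claim. ∎

### B.6 Rounding a Multi-task Estimator

We first bound $\mathrm{OPT}$ in fixed dimension, in the coordinates $\theta_k$ of Lemma 3.

**Lemma 7.** *Suppose that $n_k=n\ge2p+2$ and that all covariates are $N(0,\Sigma)$. For any fixed parameters and all $a,\ell>0$,*
$$\frac{n\,\mathrm{OPT}}{K\sigma^2}\le2p^2\ell^2+\frac{2p}K\Big(\lceil2a\sqrt p/\ell\rceil^p+a^{-2}\sum_k\|\theta_k\|^2\Big).$$

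*Proof.* Tile $[-a,a]^p$ by $\lceil2a\sqrt p/\ell\rceil^p$ cubes of diameter at most $\ell$. Join the datasets whose parameters lie in the same cube, and leave the others alone. The number of cells is at most the quantity in parentheses.

For a cell $e$, put $G=\sum_{k\in e}G_k$. Its total variance is $|e|\,\mathbb E\operatorname{tr}G^{-1}\le2p$. The conditional bias for a member $k$ is $v=G^{-1}\sum_{i\in e}G_i(\theta_i-\theta_k)$. By the projection property of least squares,
$$v^\top Gv\le\sum_{i\in e}\|\theta_i-\theta_k\|_{G_i}^2\le\ell^2\operatorname{tr}G,$$
so $\|v\|^2\le\ell^2\operatorname{tr}G\operatorname{tr}G^{-1}$. Since $\operatorname{tr}G$ is independent of $G/\operatorname{tr}G$,
$$\mathbb E[\operatorname{tr}G\operatorname{tr}G^{-1}]=\frac{\mathbb E\operatorname{tr}G^{-1}}{\mathbb E[1/\operatorname{tr}G]}\le\mathbb E\operatorname{tr}G^{-1}\;\mathbb E\operatorname{tr}G\le2p^2 .$$
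Summing over the cells proves the lemma. ∎

**Proof of Theorem 2.**

*(a)* Fix the data and use the inner product of $\|\cdot\|_W$. Put $\lambda=1/(1+t)$, $\bar g=\mathbb E_\nu g_{\hat S}$ and $z=\beta-\tilde\beta$. For any partition $S$, the first-order condition for $\nu$ is
$$\mathbb E_\nu\|g_{\hat S}\|^2\le\|g_S\|^2+2\lambda\langle\bar g,g_S-\bar g\rangle .$$
It follows that
$$
\begin{aligned}
\mathbb E_\nu\|g_{\hat S}-z\|^2
&\le\|g_S\|^2+\|z\|^2+2\langle\bar g,\lambda g_S-z\rangle-2\lambda\|\bar g\|^2\\
&\le\|g_S\|^2+\|z\|^2+\tfrac\lambda2\|g_S-(1+t)z\|^2\\
&\le\|g_S\|^2+\|z\|^2+\tfrac1t\|g_S-(1+t)z\|^2\\
&=(2+t)\|z\|^2+(1+1/t)\|g_S-z\|^2 .
\end{aligned}
$$
The second line maximizes over $\bar g$. Since $g_S-z=\hat\beta_S-\beta$, the claim follows by taking expectations at the partition that attains $\mathrm{OPT}$.

*(b)* Take $K=3$, $p=1$, $x\equiv1$, $\sigma=1$ and sample sizes $(N,N,1)$. Fix $t>0$, let $a>0$ be small, and put $\bar a=(1+t)a$. Let $\beta=(-\bar a,\bar a,\pm a)$, with a uniformly random sign.

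Let $\tilde\beta$ use the separate means for the first two datasets and the overall mean for the third. As $N\to\infty$, we have $\mathcal E(\tilde\beta)\to a^2$. Joining the third dataset to the nearer large one gives $\limsup\mathrm{OPT}\le t^2a^2$.

Let $y$ be the single response in $D_3$. The posterior mean of $\beta_3$ is $a\tanh(ay)$, which is at most $a^2|y|$ in absolute value. As $N\to\infty$, the posterior expected losses of the five partitions converge almost surely, and the limits satisfy the following bounds.

- If datasets 1 and 2 are joined, the limit is at least $2\bar a^2\ge\bar a^2+a^2$.
- If dataset 3 is joined to exactly one other, the limit is at least $\bar a^2+a^2-2\bar aa^2|y|$.
- If nothing is joined and $|y|\ge3\bar a$, the limit is at least $4\bar a^2\ge\bar a^2+a^2$.

We have $\mathbb P(|y|<3\bar a)=O(a)$. By Fatou's lemma, every sequence of joining rules has limiting average risk at least $\bar a^2+a^2-O(a^3)$. Dividing by $a^2$ and letting $a\to0$ gives
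$$(C_1-2)+(C_2-1)t^2\ge2t\qquad\text{for every }t>0 .$$
This forces $C_1>2$, $C_2>1$ and $(C_1-2)(C_2-1)\ge1$.

*(c)* Average the assumed inequality over the prior of Assumption 2 with all $\tau_j=1$, taking $\tilde\beta$ to be the posterior mean. Let $K\to\infty$ with $n/\log K\to\infty$. By Theorem 1, the normalized risk of the rule is at least $p-o(1)$, and that of $\tilde\beta$ is $p/2+o(1)$. By Lemma 7, the average normalized $\mathrm{OPT}$ has upper limit at most $2p^2\ell^2+2p^2/a^2$ for all $a$ and $\ell$, so it tends to zero. Hence $p\le C_1p/2$. ∎
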